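\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tri}{tri}
\title{Nearest Points and Shortest Paths among\\
Equivalent Linear Neural Networks:\\
Eckart--Young for Two Layers, Universality for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weight vectors with which a linear neural network computes a given matrix
$W$ form an algebraic variety, the {\em fiber} of $W$.
Up to linear transformations of weight space, fibers are described by finitely
many barcodes.
We study what that description leaves out: distances.
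How far is a network from a fiber?
How long is the shortest path on a fiber between two equivalent networks?
We show that the answers change completely between two layers and three.

For two layers, we prove an Eckart--Young theorem.
In the spectral norm, the distance from any network to any fiber is exactly the
supremum, over one scalar parameter, of one singular value of a block matrix.
It can be computed in polynomial time.
Moreover, the fiber of zero is a Lipschitz retract of weight space.

For three or more layers, we prove a universality theorem.
Given any finite simplicial complex, {\em every} fiber of every sufficiently wide
network of square matrices contains a copy of the complex that lies in a ball
and is a retract of the part of the fiber in a concentric ball as many times
larger as we please.
Even for the smooth fiber $W_3W_2W_1=I$, approximating the distance to the fiber
is NP-hard and approximating the length of a shortest path is PSPACE-hard, within
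a factor of $2^{N^{1-\delta}}$ on $N$-bit inputs.
With polynomially bounded weights, the distance remains NP-hard to approximate
within any fixed power of the width.
The same holds for the minimum cost of fine-tuning a three-layer linear network
with a penalty on the distance from its initial weights.
\end{abstract}

\section{Introduction}

A {\em linear neural network} with $L$ layers is specified by a
{\em weight vector} $\theta=(W_L,\ldots,W_1)$ whose components are matrices.
It computes their product,
\[
\mu(\theta)=W_LW_{L-1}\cdots W_1 .
\]
Two networks with the same product are {\em equivalent}, and the set
$\mu^{-1}(W)$ of networks with product $W$ is the {\em fiber} of $W$.
We ask two questions about it.
Given a network $\theta$, how much must its weights change before it
computes~$W$?
Given two equivalent networks, how long is the shortest path between them that
never leaves the fiber?

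Here is a small example.
Take two $1\times1$ matrices, both equal to $[1]$.
To reach the hyperbola $W_2W_1=4$, we must change some weight by at least $1$.
To reach the hyperbola $W_2W_1=-4$, we must change some weight by at least
$\sqrt5$.
Both bounds are attained, and they are the smallest singular values of
\[
\begin{bmatrix}1&2\\2&1\end{bmatrix}
\qquad\mbox{and}\qquad
\begin{bmatrix}1&2\\-2&1\end{bmatrix}.
\]
We will see that a formula of this kind holds for any two matrices and any
target.

Now take three $n\times n$ matrices and the target $W=I$.
The fiber is a smooth manifold, a product of two general linear groups.
Any of its points can be carried to any other by a linear transformation of
weight space that preserves the fiber.
Nevertheless, we will see that by choosing where to place a ball, we can make the
part of this fiber inside the ball imitate the solution set of an arbitrary
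system of polynomial equations.

Much is known about the properties of fibers that do not depend on a metric.
Trager, Kohn, and Bruna~\cite{tkb} count their connected components and relate
them to the critical points encountered in training.
Shewchuk and Bhattacharya~\cite{sb} partition each fiber into finitely many
manifolds, one per {\em barcode}, determine how the manifolds adjoin, and
describe {\em moves} that travel on the fiber.
They show that a barcode determines its manifold up to a linear transformation of
weight space.
They also extend Strang's Fundamental Theorem of Linear Algebra to networks,
setting aside the part that concerns singular values.
Pepin Lehalleur and Rim\'anyi~\cite{lr} compute the dimension of the fiber and
the number of its largest components.

Less is known about distances.
For two layers, Behrends~\cite{behrends} and Nouiehed and
Razaviyayn~\cite{nr} determine the networks at which $\mu$ is locally open, which
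tells us whether the distance to a nearby fiber tends to zero.
Elhishi, Roux, and d'Aspremont~\cite{erd} determine worst-case
Kurdyka--{\L}ojasiewicz exponents at every depth.
Elser~\cite{elser} uses projections onto two-layer fibers as steps in
factorization algorithms.
We know of no earlier formula for the distance to a general fiber, and no earlier
result on the complexity of computing it.

These distances matter for learning.
The distance to a fiber is the size of the smallest edit that makes a trained
network compute a new function.
Fine-tuning methods penalize the distance from a pretrained network~\cite{lgd},
and estimators of local learning coefficients confine their samplers with the same
penalty~\cite{hh}.
Linear networks usually serve as the tractable model in which such procedures can
be understood.
Our results show that, in the worst case, they cease to be tractable at the third
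layer.

\section{Notation}
\label{notation}

We follow the notation of Shewchuk and Bhattacharya~\cite{sb}.
The layer sizes are $d_0,\ldots,d_L$, the matrix $W_j$ is $d_j\times d_{j-1}$,
and weight space is $\R^{d_\theta}$.
A network has {\em width $n$} if every $d_j=n$.

For a matrix $M$, let $\|M\|$ be its spectral norm, $\|M\|_\F$ its Frobenius
norm, and $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$ its singular values, continued
with zeros.
The Eckart--Young--Mirsky theorem~\cite{ey,mirsky} states that $\sigma_{r+1}(M)$
is the spectral distance from $M$ to the matrices of rank at most~$r$.

For a weight vector $\theta$, let $|\theta|=(\sum_j\|W_j\|_\F^2)^{1/2}$ be its
Euclidean length and let $|\theta|_\infty=\max_j\|W_j\|$.
We write $\dist$ and $\dist_\infty$ for the corresponding distances from a point
to a set, and $B(\theta,\rho)$ for a closed Euclidean ball.
At width $n$ the two distances differ by a factor of at most $\sqrt{Ln}$.
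The {\em path distance} between two points on a fiber is the infimum of the
Euclidean lengths of the paths on the fiber that join them.

In computational statements, $L$ is fixed and the input consists of rational
matrices written with $N$ bits in all.
An algorithm {\em approximates} a quantity $z$ {\em within a factor} $\alpha$ if it
returns a number in $[z,\alpha z]$.
If the distance from $\theta$ to $\mu^{-1}(W)$ is neither zero nor infinite, then
\begin{equation}
2^{-O(N)}\le\dist(\theta,\mu^{-1}(W))\le2^{O(N)}.
\label{trivial}
\end{equation}
For the lower bound, $\mu(\theta)$ and $W$ differ by at least $2^{-O(N)}$, and
$\mu$ is $2^{O(N)}$-Lipschitz on $B(\theta,1)$.
For the upper bound, a singular value decomposition of $W$ yields a point on the
fiber whose matrices all have norm $\|W\|^{1/L}$.

\section{A Summary of the Results}
\label{summary}

For $L=2$ and arbitrary layer sizes, we prove (Theorem~\ref{ey}) that
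\[
\dist_\infty\bigl((W_2,W_1),\,\mu^{-1}(W)\bigr)
=\sup_{t>0}\;\sigma_{d_1+1}
\left(\begin{bmatrix}W_1&tI\\W/t&W_2\end{bmatrix}\right).
\]
The smaller singular values of the same matrix give the distances to the networks
that compute $W$ up to an error of rank $1,2,\ldots$
The formula leads to a polynomial-time algorithm (Corollary~\ref{algorithm}).
We also retract weight space onto $\mu^{-1}(0)$ with Lipschitz constant
$23\sqrt{d_1}$ (Theorem~\ref{retract}).
So on that fiber, path distance is comparable to Euclidean distance, and whatever
lies in a ball can be contracted to a point within a moderately larger ball.

Our main results concern networks of width $n$ with $L\ge3$ layers.
\begin{itemize}
\item
{\em Universality} (Theorem~\ref{universal}).
For every finite simplicial complex $\Sigma$ there is an $n_0$ such that, for all
$n\ge n_0$, all $W\in\R^{n\times n}$, and all $\kappa\ge1$, some ball
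$B(\theta,\rho)$ contains a copy of $\Sigma$ that is a retract of
$\mu^{-1}(W)\cap B(\theta,\kappa\rho)$.
\item
{\em Nearest points} (Theorem~\ref{np}).
For $W=I$ or $W=0$, it is NP-hard to approximate the distance to $\mu^{-1}(W)$
within a factor $2^{N^{1-\delta}}$.
So unless $\mathrm{P}=\mathrm{NP}$, no efficient algorithm does much better than
the trivial bounds~(\ref{trivial}).
With polynomially bounded weights, it is NP-hard to approximate the distance
within any fixed power of $n$.
\item
{\em Shortest paths} (Theorem~\ref{pspace}).
On the same fibers, it is PSPACE-hard to approximate path distance within a factor
$2^{N^{1-\delta}}$.
\item
{\em Training} (Corollary~\ref{training}).
The squared error plus a penalty on the distance from the initial weights is
NP-hard to minimize, even approximately.
\end{itemize}

All four follow from one construction (Theorem~\ref{encode}).
In Section~\ref{network} we build a network for which a short move reaches the
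fiber only when a certain sum of matrices has rank nearly one.
In Section~\ref{equations} we show that three summands suffice to express any
system of quadratic equations in that form.

\subsection{Connections with Matrix Nearness and Universality Theorems}

Our two-layer formula belongs to the theory of matrix nearness problems, surveyed
by Noferini and Poloni~\cite{np}.
Its lower bound is the diagonal scaling bound that Doyle~\cite{doyle} introduced
for the structured singular value, and its shape recalls Malyshev's formula for
the distance to a multiple eigenvalue~\cite{malyshev}.
Doyle shows that scaling is exact when at most three complex blocks are perturbed
to create {\em one} null vector.
To reach a fiber we must create $d_0$ null vectors at once.
The tool for that, Lemma~\ref{forms}, is a real, one-sided relative of the theorem
of Li and Sze on higher-rank numerical ranges~\cite{lisze}.

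Nearness to low rank is known to be NP-hard when the input prescribes a weight or
a constraint for each entry~\cite{pr,bfs,gg}.
Our input has no such structure.
Every weight of the network is free and is charged at the same rate, and the
variety depends only on~$n$ and~$L$.
The entire instance must be encoded in the position of the query point.

Universality theorems go back to Mn\"ev~\cite{mnev}, who showed that realization
spaces of point configurations can have any homotopy type of a finite complex.
In such theorems the variety changes with the shape to be realized.
Here the variety can be a fixed homogeneous manifold, and only the ball changes.
Two ingredients of Section~\ref{equations} are classical: the linearization of
quadratic equations by a rank-one matrix, and the representation of a linear
operator by four subspaces~\cite{gp}.

\section{Networks with Two Layers}
\label{two}

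\subsection{Pairs of Quadratic Forms}

We will express the condition that a layer moves by at most $\epsilon$ as the
nonnegativity of a quadratic form on a subspace.
Two layers give two forms.
The following lemma tells us when one subspace serves both.
Its proof uses the theorem of Dines~\cite{dines}: for any two real quadratic forms
$F_1$ and $F_2$ on a vector space, the set of pairs $(F_1(z),F_2(z))$ is a convex
cone.

\begin{lemma}
\label{forms}
Let $F_1$ and $F_2$ be quadratic forms on $\R^d$.
Suppose that $F_1+sF_2$ has at least $k$ nonnegative eigenvalues for every $s>0$.
Then there is a $k$-dimensional subspace on which both $F_1$ and $F_2$ are
nonnegative.
\end{lemma}

\begin{proof}
Identify forms with symmetric matrices.
By continuity, every convex combination of $F_1$ and $F_2$ has $k$ nonnegative
eigenvalues.
Given $\eta>0$, choose symmetric $G_1$ and $G_2$ with $\|G_i-F_i-2\eta I\|<\eta$
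such that both are invertible and $G_1^{-1}G_2$ has distinct eigenvalues.
(These conditions define a nonempty Zariski open set.)
Then $G(s)=(1-s)G_1+sG_2$ has at least $k$ positive eigenvalues for all
$s\in[0,1]$.
We will find a $k$-dimensional subspace on which $G_1$ and $G_2$ are positive
definite.
On its unit vectors $F_i\ge-3\eta$, so the lemma follows by letting $\eta\to0$, as
the Grassmannian is compact.

Eigenvectors of $G_1^{-1}G_2$ with different eigenvalues are orthogonal with
respect to both bilinear forms.
Hence $\R^d$ is a direct sum, orthogonal for both forms, of one line for each real
eigenvalue and one plane for each conjugate pair.
On each plane, $aG_1+bG_2$ is nonsingular for all real $(a,b)\ne(0,0)$.
Its signature is therefore constant and equal to the signature of its negative, so
it has exactly one positive eigenvalue.

Let $k_0$ be the number of planes plus the number of lines on which both forms are
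positive, and let $k'=\max\{k-k_0,0\}$.
Some of the other lines are {\em falling}: $G(s)$ is positive on them exactly when
$s<s_i$, for thresholds $1>s_1\ge s_2\ge\cdots>0$.
Some are {\em rising}: $G(s)$ is positive on them exactly when $s>s'_j$, for
thresholds $0<s'_1\le s'_2\le\cdots<1$.
On the remaining lines $G(s)$ is always negative.
Thus
\[
\#\{i:s<s_i\}+\#\{j:s>s'_j\}\ge k'\qquad\mbox{for all }s\in[0,1].
\]
Setting $s=0$ and $s=1$ shows that there are at least $k'$ falling lines and at
least $k'$ rising lines.
Setting $s=s_i$ shows that $s'_{k'+1-i}<s_i$ for each $i\le k'$.
So on the plane spanned by falling line $i$ and rising line $k'+1-i$, every $G(s)$
takes a positive value.

We now have at least $k$ independent subspaces, mutually orthogonal for both forms,
on each of which every $G(s)$ takes a positive value.
Each contains a vector at which $G_1$ and $G_2$ are both positive.
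For otherwise, by Dines' theorem, a line through the origin would separate the
joint range of the two forms on that subspace from the open positive quadrant, and
some $G(s)$ would be nonpositive there.
Any $k$ of these vectors span the subspace we seek.
\end{proof}

\subsection{The Distance to a Fiber}

Given $\theta=(W_2,W_1)$, a target $W\in\R^{d_2\times d_0}$, and $t>0$, let
\[
M(t)=\begin{bmatrix}W_1&tI\\W/t&W_2\end{bmatrix},
\]
where $I$ is $d_1\times d_1$.
Eliminating with the block $tI$ shows that
\begin{equation}
\rk M(t)=d_1+\rk(W-W_2W_1).
\label{schur}
\end{equation}
So moving to the fiber means lowering the rank of $M(t)$ to $d_1$, while changing
only two of its four blocks.
The theorem says that for the worst $t$, that restriction costs nothing.

\begin{theorem}[Eckart--Young Theorem for Two Layers]
\label{ey}
For every integer $r\ge0$,
\[
\min\{|\Delta\theta|_\infty:\rk(\mu(\theta+\Delta\theta)-W)\le r\}
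=\sup_{t>0}\sigma_{d_1+r+1}(M(t)),
\]
where the minimum of the empty set is $\infty$.
For $r=0$, this number is $\dist_\infty(\theta,\mu^{-1}(W))$.
\end{theorem}

\begin{proof}
A displacement $\Delta\theta=(\Delta W_2,\Delta W_1)$ adds
$\diag(\Delta W_1,\Delta W_2)$ to $M(t)$, and this matrix has norm
$|\Delta\theta|_\infty$.
By~(\ref{schur}) and the Eckart--Young--Mirsky theorem, the left side is at least
the right side.

Conversely, suppose the right side is a finite number $\epsilon$.
Let $k=d_0-r$; if $k\le0$ there is nothing to prove.
For $x\in\R^{d_0}$ and $y\in\R^{d_1}$, let
\[
F_1(x,y)=\epsilon^2|x|^2-|y-W_1x|^2
\qquad\mbox{and}\qquad
F_2(x,y)=\epsilon^2|y|^2-|Wx-W_2y|^2 .
\]
The substitution $z=(x,-y/t)$ gives
\begin{equation}
\epsilon^2|z|^2-|M(t)z|^2=F_1(x,y)+t^{-2}F_2(x,y).
\label{pencil}
\end{equation}
The matrix $M(t)$ has $d_0+d_1$ columns, so the inequality
$\sigma_{d_1+r+1}(M(t))\le\epsilon$ says precisely that the form~(\ref{pencil}) has
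at least $k$ nonnegative eigenvalues.
By Lemma~\ref{forms}, $F_1$ and $F_2$ are both nonnegative on some $k$-dimensional
subspace~$U$.

For $(x,y)\in U$, set $\Delta W_1x=y-W_1x$ and $\Delta W_2\,y=Wx-W_2y$.
As $F_1\ge0$ and $F_2\ge0$ on $U$, these rules define linear maps of norm at most
$\epsilon$ on the two projections of $U$.
Extend them by zero on the orthogonal complements.
Then $(W_2+\Delta W_2)(W_1+\Delta W_1)x=Wx$ for all $(x,y)\in U$.
These vectors $x$ fill a $k$-dimensional subspace, because $F_1(0,y)\ge0$ forces
$y=0$.
Hence $\rk(\mu(\theta+\Delta\theta)-W)\le d_0-k=r$.
\end{proof}

\begin{cor}
\label{algorithm}
For $L=2$, one can decide in polynomial time whether
$\dist_\infty(\theta,\mu^{-1}(W))\le\epsilon$ for a given rational $\epsilon\ge0$.
Hence one can approximate $\dist_\infty$ within a factor $1+2^{-N}$, and the
Euclidean distance within a factor $2\sqrt{d_1}$, in polynomial time.
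\end{cor}

\begin{proof}
By Theorem~\ref{ey} and~(\ref{pencil}), we must decide whether $F_1+sF_2$ has
$d_0$ nonnegative eigenvalues for all $s>0$.
Let $g(s)$ be the lowest coefficient of its characteristic polynomial that is not
identically zero.
The signature is constant on each interval between roots of $g$, and the number of
nonnegative eigenvalues at a root is at least the number nearby.
So it suffices to isolate the positive roots of $g$ and compute the signature at
one rational point in each interval they leave in $(0,\infty)$.
The second claim follows by bisection over the range~(\ref{trivial}), and from
$|\Delta\theta|_\infty\le|\Delta\theta|\le\sqrt{2d_1}\,|\Delta\theta|_\infty$.
\end{proof}

\subsection{A Retraction onto the Fiber of Zero}

On the fiber $W_2W_1=0$, the columnspace of $W_1$ is orthogonal to the rowspace of
$W_2$.
To retract onto the fiber, we award each hidden direction to whichever matrix uses
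it more strongly, and we taper the award where the contest is close.
We need the inequality of Araki and Yamagami~\cite{ay}: the map
$M\mapsto(M^\top M)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm.

\begin{theorem}
\label{retract}
For $L=2$, there is a retraction $\Phi:\R^{d_\theta}\to\mu^{-1}(0)$ that is
$23\sqrt{d_1}$-Lipschitz in the Euclidean norm.
\end{theorem}

\begin{proof}
If symmetric matrices $S$ and $S'$ have orthonormal eigenvectors $u_b$ and $u'_a$
with eigenvalues $s_b$ and $s'_a$, then for any function $f$,
\begin{equation}
u_a'^{\top}\bigl(f(S)-f(S')\bigr)u_b=\bigl(f(s_b)-f(s'_a)\bigr)\,u_a'^{\top}u_b .
\label{divided}
\end{equation}
In particular, a Lipschitz function keeps its Lipschitz constant when it is applied
to symmetric matrices in the Frobenius norm.

Let $S=(W_1W_1^\top)^{1/2}-(W_2^\top W_2)^{1/2}$, a $2$-Lipschitz function of
$\theta$.
Let $S_+$ be its positive part and let $\delta=\dist(\theta,\mu^{-1}(0))$.
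On the fiber, $(W_1W_1^\top)^{1/2}=S_+$.
Comparing $\theta$ with a nearest point on the fiber, and using the polar
decomposition, we obtain
\[
W_1=(S_++E)\,U\qquad\mbox{with}\qquad\|E\|_\F\le4\delta,\quad\|U\|\le1 .
\]
Let $f_\delta(s)=\min\{1,\max\{0,s/\delta\}\}$.
Define $\Phi(\theta)=(W_2f_\delta(-S),\,f_\delta(S)W_1)$ if $\delta>0$, and
$\Phi(\theta)=\theta$ if $\delta=0$.
As $f_\delta(-s)f_\delta(s)=0$, the point $\Phi(\theta)$ lies on the fiber.

Take a second point $\theta'$, mark its data with primes, and let
$h=|\theta-\theta'|$.
We bound the change in the first layer of $\Phi$.
If $\delta'=0<\delta$, then $\delta\le h$ and
$\|f_\delta(S)W_1-W_1\|_\F\le(\sqrt{d_1}+4)\,\delta$, so the change is at most
$(\sqrt{d_1}+5)\,h$.
If $\delta,\delta'>0$, the change is
\[
\bigl(f_\delta(S)-f_\delta(S')\bigr)W_1+f_\delta(S')(W_1-W'_1)
+\bigl(f_\delta(S')-f_{\delta'}(S')\bigr)W'_1 .
\]
By considering $s\le\delta$ and $s>\delta$ separately, one checks that
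$|f_\delta(s)-f_\delta(s')|\max\{s,0\}\le|s-s'|$.
So by~(\ref{divided}), $S_+$ contributes at most $2h$ to the norm of the first
term, while $E$ contributes at most $(2h/\delta)\cdot4\delta=8h$.
The second term has norm at most $h$.
For the third, let $\delta^*=\max\{\delta,\delta'\}$.
The function $f_\delta-f_{\delta'}$ vanishes outside $[0,\delta^*]$ and is bounded
by $h/\delta^*$, so the third term has norm at most $(\sqrt{d_1}+4)\,h$.
The second layer is symmetric, and $\sqrt2\,(\sqrt{d_1}+15)\le23\sqrt{d_1}$.
\end{proof}

\begin{cor}
\label{tame}
For $L=2$, path distance on $\mu^{-1}(0)$ is at most $23\sqrt{d_1}$ times Euclidean
distance.
Every nonempty set $\mu^{-1}(0)\cap B(\theta,\rho)$ can be contracted to a point
within $\mu^{-1}(0)\cap B(\theta,47\sqrt{d_1}\,\rho)$.
\end{cor}

\begin{proof}
Apply $\Phi$ to a line segment, or to the straight-line contraction toward one
point of the set.
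\end{proof}

\section{A Network that Tests for Rank One}
\label{network}

From here on, $L\ge3$ and the network has width $n$.
In this section we build a network whose distance to a fiber is governed by the
following problem: given matrices $Z$, $A_j$, and $B_j$, find small matrices $X_j$
such that $Z+\sum_jA_jX_jB_j$ has rank at most one.

\subsection{Three Channels}

Write $n=m'+1+m$, and split each layer of units into three {\em channels} of sizes
$m'$, $1$, and $m$.
Every $n\times n$ matrix $M$ thereby splits into blocks $M^{ab}$, with
$a,b\in\{1,2,3\}$.
Channel~1 carries the input forward.
Channel~3 carries whatever it receives to the output.
Channel~2, a single unit, is an amplifier.
If we ignore the inputs of channels~2 and~3 and the outputs of channels~1 and~2,
the three channels are intervals $[0,L-1]$, $[1,L-1]$, and $[1,L]$ in a
barcode~\cite{sb}.

A change in any one matrix $W_j$ can connect channel~1 to channel~3.
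These $L$ moves are indistinguishable in the barcode, but their lengths can be very
different.
By choosing a basis for each channel in each layer, we arrange that a block $X_j$
added to $W_j$ has the effect $A_jX_jB_j$.
A change in $W_1$ together with a change in $W_L$ can also send a signal through
the amplifier.
That adds a matrix of rank one, almost for free if the amplifier's gain is high.
The gain must be supplied by a matrix between two hidden layers, and this is why we
need $L\ge3$.

Given a displacement $\xi=(\Xi_L,\ldots,\Xi_1)$, we write $X_j(\xi)=\Xi_j^{31}$.

\begin{lemma}
\label{simulate}
Let $Z\in\R^{m\times m'}$, let $A_1,\ldots,A_L\in\R^{m\times m}$ and
$B_1,\ldots,B_L\in\R^{m'\times m'}$ be invertible, and let $W\in\R^{n\times n}$ be
diagonal.
Let $\Lambda\ge2$ bound the spectral norms of $W$, $Z$, and all the matrices
$A_j^{\pm1}$ and $B_j^{\pm1}$.
Then there are a weight vector $\theta$ and a scale $\epsilon>0$ with the following
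properties.
\begin{enumerate}
\item[(a)]
If $Z+\sum_jA_jX_jB_j=uv^\top$, then $\mu(\theta+\epsilon\xi)=W$ for
$\xi=\xi(X_1,\ldots,X_L,u,v)$.
Here $\xi$ is a fixed linear function that satisfies $X_j(\xi)=X_j$ and
$|\xi|\le\sum_j\|X_j\|_\F+2|u|+2|v|$ for all values of its arguments.
\item[(b)]
If $\xi$ is any displacement with $|\xi|\le\Lambda$ and
$\|\mu(\theta+\epsilon\xi)-W\|\le1$, then
\[
\sigma_2\Bigl(Z+\sum_jA_jX_j(\xi)B_j\Bigr)\le1/\Lambda .
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Lemma~\ref{simulate}}

We treat $W=I$ first.
Let
\[
\tri(X,u,v)=\begin{bmatrix}0&0&0\\v^\top&0&0\\X&u&0\end{bmatrix},
\qquad\mbox{so that}\qquad
\tri(X,u,v)\,\tri(X',u',v')=\tri(uv'^{\top},0,0).
\]
Let $\gamma=\Lambda^{10L-2}$.
Let $t_1=1/(\gamma\Lambda^2)$, $t_{L-1}=\gamma\Lambda^2$, and $t_j=1$ for
$1<j<L-1$.
Define bases for the unit layers by
\begin{align*}
J_0&=\gamma\diag(B_1,\;\Lambda^2,\;\Lambda^4A_L^{-1}),\\
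J_j&=\diag(\gamma B_{j+1},\;t_j,\;\gamma^{-1}A_j^{-1})\qquad\mbox{for }0<j<L,\\
J_L&=\Lambda^{-20L}J_0=\gamma^{-1}\diag(\Lambda^{-4}B_1,\;\Lambda^{-2},\;A_L^{-1}).
\end{align*}
Let $\tilde W_1=I+\tri(Z,0,0)$ and $\tilde W_j=I$ for $j>1$.
Our network and scale are
\begin{equation}
W_j=\Lambda^{20}J_j\tilde W_jJ_{j-1}^{-1}
\qquad\mbox{and}\qquad
\epsilon=\Lambda^{20}/\gamma^2 .
\label{thetadef}
\end{equation}
Let $R_j=(\gamma J_j)^{-1}$ and $S_j=\gamma^{-1}J_{j-1}$.
Then
$W_j+\epsilon\,\Xi_j=\Lambda^{20}J_j(\tilde W_j+R_j\Xi_jS_j)J_{j-1}^{-1}$, and the
product telescopes to
\begin{equation}
J_0^{-1}\mu(\theta+\epsilon\xi)\,J_0
=(\tilde W_L+R_L\Xi_LS_L)\cdots(\tilde W_1+R_1\Xi_1S_1).
\label{telescope}
\end{equation}
If we write $\circ$ for any block of norm at most $1/\gamma$, the scalings are
\begin{equation}
\begin{array}{lll}
R_1=\diag(\circ,\,\Lambda^2,\,A_1),&
S_1=\diag(B_1,\,\Lambda^2,\,\Lambda^4A_L^{-1}),\\[2pt]
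R_j=\diag(\circ,\,\circ,\,A_j),&
S_j=\diag(B_j,\,\circ,\,\circ)&\mbox{for }1<j<L,\\[2pt]
R_L=\diag(\Lambda^4B_1^{-1},\,\Lambda^2,\,A_L),\quad&
S_L=\diag(B_L,\,\Lambda^2,\,\circ).
\end{array}
\label{scalings}
\end{equation}

To prove (a), let $\Xi_j=\tri(X_j,0,0)$ for $1<j<L$, and let
\[
\Xi_1=\tri\bigl(X_1,\,\Lambda^{-2}A_1^{-1}u,\,\Lambda^{-2}B_1^{-\top}v\bigr),
\qquad
\Xi_L=\tri\bigl(X_L,\,-\Lambda^{-2}A_L^{-1}u,\,-\Lambda^{-2}B_L^{-\top}v\bigr).
\]
The four vector blocks have length at most $|u|/\Lambda$ or $|v|/\Lambda$.
In~(\ref{telescope}), the first factor becomes $I+\tri(Z+A_1X_1B_1,u,v)$, the
middle factors become $I+\tri(A_jX_jB_j,0,0)$, and the last becomes
$I+\tri(A_LX_LB_L,-u,-v)$.
Their product is $I+\tri(Z+\sum_jA_jX_jB_j-uv^\top,0,0)=I$, as required.

To prove (b), we examine block $(3,1)$ of~(\ref{telescope}).
On the left side it is $\Lambda^{-4}A_L\,\mu(\theta+\epsilon\xi)^{31}B_1$.
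As $W^{31}=0$, its norm is at most $\Lambda^{-2}$.
On the right side it is the product of the third block row of the last factor, the
middle factors, and the first block column of the first factor.
Replace every $\circ$ in~(\ref{scalings}) with zero.
With $X_j=X_j(\xi)$, these $L$ matrices become
\[
\begin{bmatrix}A_LX_LB_L&u&I\end{bmatrix},
\qquad
I+\tri(A_jX_jB_j,0,0),
\qquad\mbox{and}\qquad
\begin{bmatrix}I\\v^\top\\Z+A_1X_1B_1\end{bmatrix},
\]
where $u=\Lambda^2A_L\Xi_L^{32}$ and $v^\top=\Lambda^2\,\Xi_1^{21}B_1$.
Their product is $Z+\sum_jA_jX_jB_j+uv^\top$.
The replacement changes each of the $L$ matrices by at most $2\Lambda^2/\gamma$,
and before and after it each has norm at most $1+\Lambda+\Lambda^4\le\Lambda^5$.
So it changes the product by at most $2L\Lambda^{5L-3}/\gamma\le\Lambda^{-2}$.
Hence $\|Z+\sum_jA_jX_jB_j+uv^\top\|\le2\Lambda^{-2}\le1/\Lambda$, which
proves~(b).

Now let $W$ be any diagonal matrix with $\|W\|\le\Lambda$.
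Let $\Psi$ be the linear map of weight space that multiplies the last matrix on the
left by $\diag(W^{11},W^{22},I)$ and the first matrix on the right by
$\diag(I,I,W^{33})$.
It maps $\mu^{-1}(I)$ into $\mu^{-1}(W)$.
We replace $\theta$ with $\Psi(\theta)$ and, in (a), $\xi$ with $\Psi(\xi)$.
The only nonzero block of $\xi$ that changes is $\Xi_L^{21}$, whose length is now at
most $|v|$.
So (a) holds.
The map $\Psi$ changes neither the third block row of the last matrix nor the first
block column of the first matrix.
Therefore $\mu(\Psi(\theta)+\epsilon\xi)^{31}=\mu(\theta+\epsilon\xi)^{31}$ for
every $\xi$.
The proof of (b) used only the fact that this block has norm at most $1$, so (b)
holds too.
\qed

\section{Encoding Polynomial Equations in a Fiber}
\label{equations}

A {\em system} is a list of $q$ polynomials $f_1,\ldots,f_q$ of degree at most two
in variables $x=(x_1,\ldots,x_p)$, with coefficients of absolute value at most
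$H\ge1$.
A point $x$ is an {\em $\eta$-solution} if every $|f_i(x)|\le\eta$, and a
{\em solution} if every $f_i(x)=0$.
Let
\[
n_0=8(p+1)^2+3p+q+15,
\]
and fix a width $n\ge n_0$.
The letter $C$ denotes a sufficiently large fixed polynomial in $n$, $H$, and $L$,
which may change from line to line.
It never depends on $W$ or on the parameters $K$, $\eta$, $\zeta$, and $\tau$ below.

Lemma~\ref{simulate} offers only one rank test and, if $L=3$, only three terms.
We first express a system as six rank tests on one unknown matrix.
Then we spend two of the three terms to merge the six tests into one.

\subsection{Six Rank Tests}

Let $k=(p+1)^2$ and $x_0=1$.
Introduce an unknown $y_{ab}$ to stand for $x_ax_b$, for $0\le a,b\le p$.
We regard these unknowns both as a vector $y\in\R^k$ and as a square matrix
$Y=U\diag(y)\,V$, where column $(a,b)$ of $U$ is the unit vector $e_a$ and row
$(a,b)$ of $V$ is $e_b^\top$.
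Let $Gy=g$ be the following $1+p+q$ linear equations:
$y_{00}=1$; $y_{0a}=y_{a0}$ for $1\le a\le p$; and the equations $f_i=0$ with each
monomial $x_ax_b$ (where $a\ge b$) replaced by $y_{ab}$.

Let $X=\left[\begin{smallmatrix}X_{11}&X_{12}\\X_{21}&X_{22}\end{smallmatrix}\right]$
be an unknown matrix with $k\times k$ blocks.
We read $y$ from the diagonal of $X_{11}$, and we let $x(X)=(y_{10},\ldots,y_{p0})$.
Let $D=\diag(1,2,\ldots,k)$, let $\mathbf1$ be the vector of $k$ ones, and define
\begin{gather*}
T_1=\begin{bmatrix}I&0\end{bmatrix}X\begin{bmatrix}0\\I\end{bmatrix},\qquad
T_2=\begin{bmatrix}0&I\end{bmatrix}X\begin{bmatrix}I\\0\end{bmatrix},\qquad
T_3=\begin{bmatrix}I&-I\end{bmatrix}X\begin{bmatrix}I\\I\end{bmatrix},\\
T_4=\begin{bmatrix}D&-I\end{bmatrix}X\begin{bmatrix}I\\D\end{bmatrix},\qquad
T_5=\begin{bmatrix}G&0\end{bmatrix}X\begin{bmatrix}\mathbf1\\0\end{bmatrix}-g .
\end{gather*}
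Our six {\em test matrices} are $M_i(X)=\diag(1,T_i)$ for $i\le5$ and
$M_6(X)=UX_{11}V$.
The entry $1$ uses up the one unit of rank that a test permits, so $M_i$ has rank
at most one exactly when $T_i=0$.
The first four tests force $X$ to be diagonal, the fifth imposes the linear
equations, and the sixth forces $y_{ab}=x_ax_b$.

\begin{lemma}
\label{tests}
\begin{enumerate}
\item[(a)]
Given $x$, let $y_{ab}=x_ax_b$ and let $X(x)$ be the diagonal matrix with
$X_{11}=X_{22}=\diag(y)$.
If $x$ is a solution, then $M_i(X(x))=e\,e'^{\top}$ for $i\le5$, where $e$ and $e'$
are first unit vectors, and $M_6(X(x))=(1,x)(1,x)^\top$.
\item[(b)]
Let $K\ge1$ and $\zeta<1$.
If $\|X\|_\F\le K$ and $\sigma_2(M_i(X))\le\zeta$ for all six tests, then $x(X)$ is
a $CK\zeta$-solution.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate.
For (b), observe that $\sigma_2(\diag(1,T_i))\ge\min\{1,\|T_i\|\}$, so
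$\|T_i\|\le\zeta$ for $i\le5$.
From $T_1$, $T_2$, and $T_3$ we learn that $X_{12}$, $X_{21}$, and $X_{11}-X_{22}$
have norm at most $3\zeta$.
As $T_4=DX_{11}+DX_{12}D-X_{21}-X_{22}D$, it follows that
$\|DX_{11}-X_{11}D\|\le C\zeta$.
The diagonal entries of $D$ are distinct integers, so
$\|X_{11}-\diag(y)\|\le C\zeta$.
The last two tests now give $|Gy-g|\le C\zeta$ and $\sigma_2(Y)\le C\zeta$.

Every $2\times2$ minor of $Y$ is at most $\sigma_1(Y)\sigma_2(Y)\le CK\zeta$ in
absolute value.
This applies to $y_{00}y_{ab}-y_{a0}y_{0b}$.
As $y_{00}$ is within $C\zeta$ of $1$ and $y_{0b}$ is within $C\zeta$ of $y_{b0}$,
we obtain $|y_{ab}-x_ax_b|\le CK\zeta$ for all $a$ and $b$, where $x=x(X)$.
Substituting into the last $q$ rows of $Gy-g$ gives $|f_i(x)|\le CK\zeta$.
\end{proof}

Each test has the form $M_i(X)=Z_i+P_iXQ_i$ for constant matrices $Z_i$, $P_i$, and
$Q_i$.
Stack the $P_i$'s to form $P$, set the $Q_i$'s side by side to form $Q$, and let
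$Z=\diag(Z_1,\ldots,Z_6)$.
Then the tests are the six diagonal blocks of
\[
Z+PXQ .
\]
This matrix has $m=4k+2p+q+7$ rows and $4k+p+7$ columns.
We append $n-n_0$ zero columns to the sixth test, so that the number $m'$ of columns
satisfies $m'+1+m=n$.
Thanks to $T_1$ and $T_2$, the rows of $P$ include all the rows of the
$2k\times2k$ identity matrix, and the columns of $Q$ include all of its columns.

\subsection{Two Layers Isolate the Diagonal Blocks}

It remains to make the off-diagonal blocks of $Z+PXQ$ irrelevant.
One term $A_jX_jB_j$ with diagonal $A_j$ and $B_j$ can make the blocks below the
diagonal cheap to change while the others stay expensive.
A second can do the same above the diagonal.
The next theorem assembles the pieces.

\begin{theorem}[Encoding Theorem]
\label{encode}
Consider a system as above, a depth $L\ge3$, a width $n\ge n_0$, any matrix
$W\in\R^{n\times n}$, and numbers $K\ge1$ and $\eta\in(0,1)$.
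There are a weight vector $\theta$, a scale $\epsilon>0$, a coordinate projection
$\pi:\R^{d_\theta}\to\R^p$, and a polynomial map $\iota:\R^p\to\R^{d_\theta}$ with
the following properties.
\begin{enumerate}
\item[(a)]
The map $\iota$ has degree at most two, its coefficients are bounded by $C$, and
$\pi(\iota(x))=x$.
\item[(b)]
If $x$ is a solution, then $\theta+\epsilon\,\iota(x)\in\mu^{-1}(W)$.
\item[(c)]
If $|\xi|\le K$ and $\|\mu(\theta+\epsilon\xi)-W\|\le1$, then $\pi(\xi)$ is an
$\eta$-solution.
\end{enumerate}
Suppose moreover that $L$ is fixed, $W\in\{0,I\}$, and $K$, $1/\eta$, and the
coefficients of the system are integers.
Then $\epsilon$, the entries of $\theta$, and the coefficients of $\iota$ are
fractions whose numerators and denominators are bounded by a polynomial in $n$, $H$,
$K$, and $1/\eta$.
They can be computed in time polynomial in $n$ and $\log(HK/\eta)$.
For $W=I$, the condition number of each matrix of $\theta$ obeys the same polynomial
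bound.
\end{theorem}

\begin{proof}
Orthogonal changes of coordinates in the input and output layers are isometries of
weight space that leave $W_2$ alone.
So by a singular value decomposition, we may assume that $W$ is diagonal.

Let $\tau\le1/2$ be the reciprocal of an integer to be chosen below.
Let $D_{\rm r}$ and $D_{\rm c}$ be the diagonal matrices, of sizes $m$ and $m'$,
that multiply block row $i$ and block column $i$ of $Z$, respectively, by
$\tau^{-2i}$.
Set
\[
A_1=\tau D_{\rm r},\qquad B_1=D_{\rm c}^{-1},\qquad
A_L=\tau D_{\rm r}^{-1},\qquad B_L=D_{\rm c}.
\]
Then $X_1\mapsto A_1X_1B_1$ multiplies block $(i,l)$ by $\tau^{1-2(i-l)}$, and
$X_L\mapsto A_LX_LB_L$ multiplies it by $\tau^{1+2(i-l)}$.
Both factors are $\tau$ on the diagonal.
Off the diagonal, one of them is at least $1/\tau$.

Up to a permutation of its rows, $P=\left[\begin{smallmatrix}I\\P'\end{smallmatrix}\right]$,
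and up to a permutation of its columns, $Q=[\,I\;\;Q'\,]$.
With the same permutations, set
\[
A_2=\begin{bmatrix}I&0\\P'&\tau I\end{bmatrix}
\qquad\mbox{and}\qquad
B_2=\begin{bmatrix}I&Q'\\0&\tau I\end{bmatrix}.
\]
If $X$ is the upper left $2k\times2k$ corner of $X_2$, then
$\|A_2X_2B_2-PXQ\|\le C\tau\|X_2\|$, and $A_2X_2B_2=PXQ$ when the rest of $X_2$ is
zero.
For $2<j<L$, set $A_j=\tau I$ and $B_j=I$.
All these matrices and their inverses have norm at most $C\tau^{-13}$.
We obtain $\theta$ and $\epsilon$ from Lemma~\ref{simulate} with
$\Lambda=\lceil C\tau^{-13}+K+\|W\|\rceil$.
Let $\pi(\xi)=x(X)$, where $X$ is the corner of $X_2(\xi)$.

We now define $\iota(x)$.
Write the six rank-one matrices named in Lemma~\ref{tests}(a) as $u_iv_i^\top$, and
stack the vectors $u_i$ and $v_i$ to form $u$ and $v$, which are affine functions of
$x$.
Let
\[
E=uv^\top-Z-PX(x)Q,
\]
with blocks $E_{il}$.
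Let $X_2$ be $X(x)$ padded with zeros.
Let $X_1$ have blocks $\tau^{2(i-l)-1}E_{il}$ for $i>l$, and let $X_L$ have blocks
$\tau^{2(l-i)-1}E_{il}$ for $i<l$.
All other blocks, and all other $X_j$'s, are zero.
Let $\iota(x)=\xi(X_1,\ldots,X_L,u,v)$ as in Lemma~\ref{simulate}(a).
The powers of $\tau$ that appear here are at most $1$, so (a) holds.
If $x$ is a solution, the diagonal blocks of $E$ vanish by Lemma~\ref{tests}(a).
Then $A_1X_1B_1+A_LX_LB_L=E$, so $Z+\sum_jA_jX_jB_j=uv^\top$, and (b) follows from
Lemma~\ref{simulate}(a).

For (c), Lemma~\ref{simulate}(b) shows that $Z+\sum_jA_jX_j(\xi)B_j$ is within
$1/\Lambda\le\tau$ of a matrix of rank at most one.
So is each of its diagonal blocks.
As $\|X_j(\xi)\|\le K$, diagonal block $i$ is within $CK\tau$ of $M_i(X)$.
Hence $\sigma_2(M_i(X))\le CK\tau$ for all six tests.
If $CK\tau<1$, Lemma~\ref{tests}(b) shows that $\pi(\xi)$ is a
$CK^2\tau$-solution.
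Thus (c) holds when $1/\tau=\lceil CK^2/\eta\rceil$.

For the last claims, observe that with integer data, the entries of $Z$,
$A_j^{\pm1}$, and $B_j^{\pm1}$ are integer multiples of $\tau^{13}$, and that
$\Lambda$ is polynomial in $n$, $H$, $K$, and $1/\eta$.
So the explicit formulae~(\ref{thetadef}) and those for $\iota$ produce fractions
with numerators and denominators at most $\Lambda^{O(L)}$.
For $W=I$, the matrices $W_j^{-1}$ are given by similar formulae.
\end{proof}

\section{The Universality of Every Fiber}
\label{universality}

The Encoding Theorem places the solutions of a system on the fiber at a distance
that does not depend on $K$, and it controls the fiber out to distance
$K\epsilon$.
Because $K$ is arbitrary, the topology of the solutions persists over as wide a
range of radii as we like.

\begin{theorem}[Universality]
\label{universal}
For every nonempty finite simplicial complex $\Sigma$ there is a number $n_0$ with
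the following property.
For all $L\ge3$, $n\ge n_0$, $W\in\R^{n\times n}$, and $\kappa\ge1$, there are a
ball $B(\theta,\rho)$ and an embedding of $\Sigma$ in
$\mu^{-1}(W)\cap B(\theta,\rho)$ whose image is a retract of
$\mu^{-1}(W)\cap B(\theta,\kappa\rho)$.
The image is even a retract of the thickened fiber
\[
\{\theta'\in B(\theta,\kappa\rho):\|\mu(\theta')-W\|\le1\}.
\]
\end{theorem}

\begin{proof}
Realize $\Sigma$ as a subcomplex of the standard simplex in $\R^\nu$, where $\nu$ is
its number of vertices.
Use a variable $z_i$ for each vertex $i$ and a variable $w_\alpha$ for each set
$\alpha$ of vertices, with the equations
\[
w_{\{i\}}=z_i^2,\qquad\sum_iw_{\{i\}}=1,\qquad w_\emptyset=1,\qquad
w_{\alpha\cup\{i\}}=w_\alpha w_{\{i\}}\quad(i\notin\alpha),
\]
and $w_\alpha=0$ for each nonempty $\alpha$ that is not a simplex of $\Sigma$.
The map $\beta(x)=(w_{\{1\}},\ldots,w_{\{\nu\}})$ takes the solutions onto $\Sigma$.
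Choosing $z_i\ge0$ gives a continuous map $s$ from $\Sigma$ to the solutions with
$\beta\circ s=\mathrm{id}$.
Let $n_0$ be the number associated with this system.

By Theorem~\ref{encode}(a), there is an $R\ge1$, independent of $K$ and $\eta$, that
bounds $|\iota(x)|$ on the compact set $s(\Sigma)$.
Let $K=\kappa R$.
Let $\varrho$ be a retraction onto $\Sigma$ of an open neighborhood
$\mathcal{O}\subseteq\R^\nu$ of $\Sigma$.
By compactness, for a small enough $\eta$, every $\eta$-solution with $|x|\le K$
satisfies $\beta(x)\in\mathcal{O}$.
Apply Theorem~\ref{encode} with this $K$ and $\eta$, and let $\rho=R\epsilon$.

By (b), the map $y\mapsto\theta+\epsilon\,\iota(s(y))$ takes $\Sigma$ into
$\mu^{-1}(W)\cap B(\theta,\rho)$.
By (c), the map $\theta+\epsilon\xi\mapsto\varrho(\beta(\pi(\xi)))$ is defined and
continuous on the thickened fiber.
By (a), the second map is a left inverse of the first.
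\end{proof}

In particular, the homology of $\Sigma$ is a direct summand of the homology of
$\mu^{-1}(W)\cap B(\theta,\rho')$ for every radius $\rho'\in[\rho,\kappa\rho]$.
Compare this with Corollary~\ref{tame}: on the two-layer fiber of zero, only a
contractible $\Sigma$ can occur once $\kappa\ge47\sqrt{d_1}$.

The single equation $x^2=x$ already has a consequence.
For $L\ge3$ and $n\ge51$, every fiber contains pairs of points whose path distance
exceeds their Euclidean distance by an arbitrarily large factor.
That is, none of these fibers is {\em Lipschitz normally embedded}, although the
varieties of matrices of bounded rank are~\cite{kpr}.

\section{Computing Nearest Points and Shortest Paths}
\label{computing}

In this section, fix $L\ge3$ and let the target be either $W=I$ or $W=0$.
The first target has a smooth fiber with a single barcode.
For the second, finding a nearest point is the network analogue of low-rank
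approximation, in the simplest case of rank zero.
The gaps below are large enough that it does not matter whether we use $\dist$ or
$\dist_\infty$.

\subsection{Nearest Points}

We reduce from monotone one-in-three satisfiability, which is
NP-complete~\cite{schaefer}: given a list of triples of Boolean variables, is there
an assignment that makes exactly one variable in each triple true?

\begin{theorem}
\label{np}
For every $\delta>0$, it is NP-hard to approximate $\dist(\theta,\mu^{-1}(W))$
within a factor $2^{N^{1-\delta}}$.
For every constant $c$, it is NP-hard to approximate it within a factor $n^c$, even
when the numerators and denominators of the weights are bounded by a polynomial in
$n$ (depending on $c$ and $L$).
For $W=I$, we may also require the matrices of $\theta$ to have polynomially bounded
condition numbers.
\end{theorem}

\begin{proof}
Use the equation $x_a^2=x_a$ for each variable and the equation
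$x_a+x_{a'}+x_{a''}=1$ for each triple.
Apply Theorem~\ref{encode} with $n=n_0$ and $\eta=1/10$.
If a satisfying assignment exists, the distance is at most $C\epsilon$ by (a)
and~(b).

In an $\eta$-solution, each variable is within $1/5$ of $0$ or $1$.
After rounding, each triple has an integer sum within $3/5+1/10$ of $1$, so the
rounded point is a satisfying assignment.
Therefore, if no satisfying assignment exists, the distance exceeds $K\epsilon$
by~(c).

An approximation within the factor $K/C$ distinguishes the two cases.
Taking $K=Cn^{\lceil c\rceil}$ proves the claims about polynomial weights.
Taking $K=C\,2^{n^e}$ gives $N=O(n^{e+2})$, and if the constant $e$ is large enough,
then $N^{1-\delta}\le n^e$ for all large~$n$.
\end{proof}

\subsection{Shortest Paths}

Gopalan, Kolaitis, Maneva, and Papadimitriou~\cite{gkmp} prove that the following
problem is PSPACE-complete.
Given a 3-CNF formula and two satisfying assignments, can one be changed into the
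other by flipping one variable at a time, with the formula satisfied throughout?

\begin{theorem}
\label{pspace}
For every $\delta>0$, it is PSPACE-hard to approximate, within a factor
$2^{N^{1-\delta}}$, the path distance between two given points in the same connected
component of $\mu^{-1}(W)$.
\end{theorem}

\begin{proof}
Discard every clause that contains both a variable and its negation.
Represent a literal by the function $1-x_a$ or $x_a$ that vanishes when the literal
is true.
For a clause whose literals are represented by $\ell_1$, $\ell_2$, and $\ell_3$
(possibly with repeats), introduce a variable $w$ and the equations
$\ell_1\ell_2=w$ and $w\ell_3=0$.
Let $p$ be the total number of variables.
Apply Theorem~\ref{encode} with $n=n_0$ and $\eta=1/(64(K+2))$.

The two assignments extend to solutions $x^0$ and $x^1$, which give rational points
$\theta^i=\theta+\epsilon\,\iota(x^i)$ on the fiber.
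They lie in the same component.
For $W=0$ this is because the fiber is a cone.
For $W=I$ the components are determined by the signs of the determinants of the
matrices.
These determinants do not depend on $x$, as the factors in the proof of
Lemma~\ref{simulate}(a) are triangular with unit diagonal.

Suppose a sequence of flips exists.
Then one exists with at most $2^p$ flips.
During each flip, every clause has a literal that remains true.
So if we vary the flipped variable linearly and maintain $w=\ell_1\ell_2$, we trace
a curve of solutions, whose image under $\iota$ has length at most $C$.
Hence the path distance from $\theta^0$ to $\theta^1$ is at most $C\,2^p\epsilon$.

Conversely, suppose some path on the fiber joins $\theta^0$ to $\theta^1$ inside
$B(\theta,K\epsilon)$.
By (c), it projects to a path of $\eta$-solutions $x$ with $|x|\le K$.
At each of them, every clause has
$|\ell_1\ell_2\ell_3|\le\eta\,(|\ell_3|+1)\le1/64$, so it has a literal with
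$|\ell_i|\le1/4$.
Let $\mathcal{Q}(x)$ be the subcube of Boolean assignments obtained by fixing
variable $a$ to the value $b\in\{0,1\}$ whenever $|x_a-b|\le1/4$.
Every assignment in $\mathcal{Q}(x)$ satisfies the formula.
If $|x-x'|<1/2$, then $\mathcal{Q}(x)$ and $\mathcal{Q}(x')$ intersect.
Each subcube is connected by flips, so a sequence of flips exists.

Therefore, if no sequence exists, every path leaves $B(\theta,K\epsilon)$ and the
path distance is at least $(K-C)\,\epsilon$.
Take $K=C\,(2+2^{p+n^e})$ and conclude as in Theorem~\ref{np}.
\end{proof}

\section{Application to Fine-Tuning}
\label{application}

Suppose a trained network $\theta$ must be adapted to a new target $W$, with whitened
inputs, squared error, and a penalty for straying from $\theta$~\cite{lgd}.
The cost function is
\[
\mathcal{L}(\theta')=\|\mu(\theta')-W\|_\F^2+\lambda\,|\theta'-\theta|^2 .
\]
When $\lambda=0$, every local minimum of $\mathcal{L}$ at width $n$ is a global
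minimum~\cite{lb}, and one can be written down by inspection.
The penalty is a convex function.
Nevertheless, adding it brings all the complexity of the preceding sections into the
cost landscape.

\begin{cor}
\label{training}
Fix $L\ge3$ and $W=I$.
Given $\theta$ and $\lambda>0$, it is NP-hard to approximate the minimum of
$\mathcal{L}$ within the factors stated in Theorem~\ref{np}, under the same
restrictions on the weights.
Moreover, for every nonempty finite simplicial complex $\Sigma$, all large $n$, and
every $a\in(0,1)$, there are $\theta$ and $\lambda$ such that every sublevel set
$\{\mathcal{L}\le c\}$ with $a\le c\le1$ retracts onto one fixed copy of $\Sigma$.
\end{cor}

\begin{proof}
In the proof of Theorem~\ref{np}, let $\lambda=(K\epsilon)^{-2}$.
A satisfying assignment gives a point of cost at most $C^2/K^2$.
A point of cost at most $1$ meets the hypotheses of Theorem~\ref{encode}(c), so it
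yields a satisfying assignment.
This gives a gap of $K^2/C^2$.

For the second claim, apply Theorem~\ref{universal} with $\kappa=a^{-1/2}$, and let
$\lambda=(\kappa\rho)^{-2}$.
The copy of $\Sigma$ lies in $\{\mathcal{L}\le a\}$, and $\{\mathcal{L}\le1\}$ lies
in the thickened fiber.
\end{proof}

These are worst-case statements.
The networks we construct are far from balanced, and we do not know whether the
networks produced by ordinary training are ever this hard to fine-tune.
Nor do we know whether the {\em Euclidean} distance to a general two-layer fiber can
be computed exactly in polynomial time; Corollary~\ref{algorithm} only approximates
it.

\end{document}
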